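# The Exact Discretization Error of Grid Sketches for Wasserstein Distance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The squared Wasserstein distance is often computed after rounding both distributions to a grid of width $h$. Jacobs and Phillips showed that rounding changes the answer by $O(h^{1+\alpha})$ for $\alpha$-Hölder densities bounded above and below, and this exponent governs the runtime of their estimator. We determine how far the bound can be improved.

It is sharp for a prescribed grid. When the resolution is chosen at random, the sharp rate is $h^{\min(3/2+\alpha,\,2)}$. Our main result identifies the term of order $h^2$ in every dimension, under a nonresonance condition that can be dropped for analytic densities. Its coefficient comes from a transport problem between a lattice and its dual lattice. Under that condition, Sheppard's classical correction $dh^2/6$ is right exactly when the optimal map acts coordinatewise.

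We also limit what extrapolation can do. No function of the grid costs has worst-case error $o(h^2)$, even for analytic densities. On one fixed analytic pair, no Richardson rule has error $o(h^{5/2})$.

## 1 Introduction

Images, histograms and large samples are commonly compared through the squared Wasserstein distance
$$W_2^2(P,Q)=\min_{X\sim P,\;Y\sim Q}\mathbb E\|X-Y\|^2 .$$
Before solving, one usually moves all mass to the centers of a regular grid. Jacobs and Phillips [JP26] make this the middle step of their Sample-Sketch-Solve method. They measure its computational-statistical runtime (CSR), which is the time, including sampling, needed to reach expected error $\varepsilon$. The rounding error dictates how fine the grid must be, and it is the subject of this paper.

**Definition 1.1 (Grid cost and grid error).** Let $P,Q$ be distributions on $(0,1)^d$, and let $h=1/L$ for a positive integer $L$. Let $G_h$ send each point to the center of its grid cell of width $h$. Set
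$$V_L=W_2^2(G_h\#P,\;G_h\#Q),\qquad E_L=V_L-W_2^2(P,Q).$$

**Related Work.** The closest result is the bound $|E_L|=O(h^{1+\alpha})$ for $0<\alpha<1$ in [JP26], which comes without a matching lower bound. Order bounds for discretized costs, maps and plans appear in [BH17, B21, LN21]. Splitting the error into a linear term and a nonnegative remainder is standard in stability theory; see [MBNW24].

Sharp constants are known for other approximations, including regularized transport [CGN26] and random samples in the plane [X26]. Chizat et al. [C+20] use an expansion of the Sinkhorn divergence to justify Richardson extrapolation. For rounding, Sheppard [S98] found that a variance increases by about $h^2/12$. Applied to both measures, this suggests $E_L\approx dh^2/6$. We know of no earlier determination of the true constant.

Several of our tools have precedents. Cell problems and subadditivity occur in transport on periodic graphs [GKMP23] and in random matching [HS13, GT21]. Functions that tile with several lattices are studied in [HW01, KP22]. Gaining half a power by randomizing the number of quadrature nodes goes back to Bakhvalov; see [KKNU19]. Theorem 4.3 uses the classical stationary phase method for lattice point counting.

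| Setting | [JP26] | **This paper** |
|---|---|---|
| Prescribed $L$, worst pair | $O(h^{1+\alpha})$ | $\Theta(h^{1+\alpha})$ |
| Random $L\in[N,2N)$, worst pair | $O(h^{1+\alpha})$ | $\Theta(h^{\min(3/2+\alpha,2)})$ |
| Fixed Lipschitz pair, nonresonant or analytic | $O(h^{2-\xi})$ for all $\xi>0$ | $\gamma h^2+o(h^2)$ |
| Any function of $V_1,\dots,V_L$, worst analytic pair | | $\Omega(h^2)$ |
| Any Richardson rule, one fixed analytic pair | | not $o(h^{5/2})$ |

*Table 1: Error of the grid sketch.*

**Contributions.** In Section 2 we show that everything in $E_L$ larger than order $h^2$ comes from the Fourier coefficients of one function of one variable. This gives the first two rows of Table 1.

In Section 3 we find the constant $\gamma$. Near a point where the optimal map has derivative $A$, the two grids become, in suitable coordinates, the lattice $A^{1/2}\mathbb Z^d$ and its dual. We prove that the local cost of matching them is the least second moment of a random vector that is uniform modulo both.

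In Section 4 we draw the consequence for the CSR and construct the examples that obstruct extrapolation.

### 1.1 Preliminaries

We use the class of distributions from [JP26].

**Assumption 1.2.** Fix $0<\alpha<1$ and $C>1$. A pair $P,Q$ on $(0,1)^d$ is *controlled* if its densities $\mu,\nu$ take values in $[1/C,C]$ and their $\alpha$-Hölder seminorms sum to at most $C$.

In Section 2, $K$ and all implied constants depend only on $d,\alpha,C$. Later they may also depend on objects held fixed in the limit being taken.

**Gridding.** Write $s(t)=t-\lfloor t\rfloor-\frac12$, so that $x_i-G_h(x)_i=h\,s(Lx_i)$. Write $[x]$ for the point of $\mathbb Z^d$ nearest to $x$, and $e(t)=\exp(2\pi\sqrt{-1}\,t)$.

**Matrices.** For symmetric positive definite $A$, put
$$q_A(v)=v^\top A^{-1}v,\qquad \tau(A)=\tfrac1{12}\big(\operatorname{tr}A+\operatorname{tr}A^{-1}\big).$$

**Products.** For product measures, $W_2^2$ and $V_L$ add over the factors. A one-dimensional example therefore extends to every $d$ by appending uniform factors to both measures.

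## 2 Sharp Rates for the Grid Error

We first recall the regularity of periodic transport, which rests on Caffarelli's theory.

**Existing Result 2.1** ([C99]; uniform form in [MBNW24, Proposition 4 and Theorem 5]). *Let $\mu,\nu$ be $2\mathbb Z^d$-periodic, with equal means, values in $[1/C,C]$, and $\alpha$-Hölder seminorms at most $C$. There is a convex $u$ on $\mathbb R^d$, unique up to a constant, such that $u-\|x\|^2/2$ is periodic and $\nabla u$ pushes $\mu\,dx$ to $\nu\,dx$. Its Hessian has eigenvalues in $[1/K,K]$ and $\alpha$-Hölder seminorm at most $K$.*

This transfers to the cube by reflection, a known device (compare [J19, CLW23]).

**Corollary 2.2.** *The optimal map of a controlled pair is the restriction of such a map $T=\nabla u$. It is a diffeomorphism of $[0,1]^d$, and $T_i(x)=(T^{-1})_i(x)=x_i$ whenever $x_i\in\{0,1\}$.*

*Proof.* Extend $\mu,\nu$ to be even and 2-periodic in each coordinate. By uniqueness, $T_i(x)-x_i$ is odd and 2-periodic in $x_i$, so it vanishes at $x_i=0,1$. The map $T$ is a diffeomorphism of $\mathbb R^d$, and $T_i$ is strictly increasing in $x_i$. Hence $T$ preserves the cube and each face. It pushes $P$ to $Q$ and is the gradient of a convex function, so it is optimal. ∎

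Let $A_x=\nabla^2u(x)$ and let $u^*$ be the Legendre transform of $u$. Define
$$f=\|\cdot\|^2-2u,\qquad g=\|\cdot\|^2-2u^*,\qquad D(x,y)=\|x-y\|^2-f(x)-g(y).$$
Taylor expansion of $u^*$ at $T(x)$ gives, with $v=y-T(x)$,
$$K^{-1}\|v\|^2\le D(x,y)\le K\|v\|^2,\qquad D(x,y)=q_{A_x}(v)+O(\|v\|^{2+\alpha}).\tag{1}$$

Let $S_L$ be the minimum of $\int D\,d\pi$ over couplings $\pi$ of $G_h\#P$ and $G_h\#Q$. The minimizers are the optimal grid plans, so $S_L$ measures their distance from the graph of $T$. Finally, define the *aliasing term*
$$a_L=-h\int_0^1F(t)\,s(Lt)\,dt,\qquad F(t)=\sum_{i=1}^d\int_{\{x\in[0,1]^d:\,x_i=t\}}(\mu\,\partial_if+\nu\,\partial_ig).$$

**Lemma 2.3.** *For a controlled pair,*
$$E_L=a_L+h^2\Big(\frac d6-\int\tau(A_x)\,dP(x)\Big)+S_L+O(h^{2+\alpha}).\tag{2}$$
*Moreover:*

1. *$0\le S_L\le Kh^2$;*
2. *$\sum_{N\le L<2N}a_L^2\le KN^{-2-2\alpha}$ for every $N$;*
3. *if $\mu,\nu$ are Lipschitz, then $a_L=o(h^2)$.*

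*Proof.* Since $D(x,T(x))=0$,
$$E_L=\int(f\circ G_h-f)\,dP+\int(g\circ G_h-g)\,dQ+S_L .$$
Expand $f(G_hx)$ and $g(G_hx)$ at $x$. The first order terms sum to $a_L$.

On each cell, $\mu\nabla^2f$ is constant up to $O(h^\alpha)$, and $(x-G_hx)(x-G_hx)^\top$ has average $h^2I/12$. So the second order term for $f$ is, up to $O(h^{2+\alpha})$,
$$\frac{h^2}{24}\int\operatorname{tr}\nabla^2f\,dP=\frac{h^2}{12}\int(d-\operatorname{tr}A_x)\,dP.$$
The term for $g$ is the same with $A_x^{-1}$ in place of $A_x$. This proves (2). Claim 1 follows from (1) and the coupling $(G_hX,G_hT(X))$ with $X\sim P$.

By Corollary 2.2, $F(0)=F(1)=0$, so the 1-periodic extension of $F$ is $\alpha$-Hölder. Let $b_n=\int_0^1F(t)\sin(2\pi nt)\,dt$. Jackson's theorem and Parseval's identity give $\sum_{n\ge N}b_n^2\le KN^{-2\alpha}$. The Fourier series of $s$ gives
$$a_L=\frac1{\pi L}\sum_{k\ge1}\frac{b_{kL}}k .$$
By Minkowski's inequality, the $\ell_2$ norm of $(a_L)_{N\le L<2N}$ is at most $KN^{-1}\sum_kk^{-1}(kN)^{-\alpha}$. This is claim 2.

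For Lipschitz densities, $F$ is Lipschitz. Integration by parts and the Riemann–Lebesgue lemma then give $b_n=o(1/n)$, and claim 3 follows. ∎

Claim 2 says that the errors at $N$ consecutive resolutions share one $\ell_2$ budget. That budget can be spent on a single resolution or spread evenly.

**Theorem 2.4.** *Let $p=\min(3/2+\alpha,2)$, and take suprema over controlled pairs. For large even $N$,*
$$\sup|E_N|=\Theta(N^{-1-\alpha}),$$
$$\sup\ \frac1N\sum_{N\le L<2N}|E_L|=\Theta(N^{-p}),\qquad \sup\ \min_{N\le L<2N}|E_L|=\Theta(N^{-p}).$$

*Proof.* Lemma 2.3 gives $E_L=a_L+O(h^2)$. The upper bounds follow from claim 2 and Cauchy–Schwarz.

For the lower bounds take $d=1$. Let $Q$ be uniform, and let $P$ have distribution function $T(t)=t+\varphi(t)$, where $\varphi(0)=\varphi(1)=0$. Then $F=-(\varphi^2)'-2\varphi+g'$. The last two summands are Lipschitz and contribute $O(h^2)$ to $a_L$. Integrating the first by parts on each cell gives
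$$E_L=h\sum_{i=0}^{L-1}\varphi^2(ih)-\int_0^1\varphi^2+O(h^2).\tag{3}$$
For $n\ge1$, this quadrature error applied to $\cos(2\pi nt)$ equals 1 if $L$ divides $n$, and 0 otherwise.

Take $\varphi=\eta(\sin\pi t+\psi)$ with $\psi=\sum_nc_n\sin((2n+1)\pi t)$. Then
$$\eta^{-2}\varphi^2=\sin^2\pi t+\sum_nc_n\big(\cos2\pi nt-\cos2\pi(n+1)t\big)+\psi^2.\tag{4}$$
We use two choices, with all other coefficients zero.

- **Concentrated:** $c_N=N^{-1-\alpha}$.
- **Spread:** $c_{N+2j}=r_jN^{-3/2-\alpha}$ for $0\le j<N/2$. Here $r_j=\pm1$ are the Rudin–Shapiro signs, which satisfy $|\sum_{j<M}r_je(jt)|\le5\sqrt M$ for all $M,t$ [R59].

In both cases $\|\psi\|_\infty\le5N^{-1-\alpha}$. Bernstein's inequality gives $\|\psi'\|_\infty\le KN^{-\alpha}$ and $\|\psi''\|_\infty\le KN^{1-\alpha}$. So $\psi'$ has bounded $\alpha$-Hölder seminorm, and the pair is controlled for a small constant $\eta$. The term $\psi^2$ contributes $O(N^{-2})$ to (3).

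The concentrated choice gives $E_N=\eta^2N^{-1-\alpha}+O(N^{-2})$. For the spread choice, the frequencies in the sum in (4) are exactly $N,\dots,2N-1$, each occurring once. Each $L$ in this range divides only itself among them. Thus
$$|E_L|=\eta^2N^{-3/2-\alpha}+O(N^{-2})\qquad\text{for every }N\le L<2N.$$
This settles $\alpha<1/2$. For $\alpha\ge1/2$, use the pair of Theorem 4.3, for which $E_L\sim dh^2/6$. That theorem is proved independently. ∎

## 3 The Exact Second Order Term

In this section we evaluate $S_L$, the only term of (2) that is not explicit.

**Definition 3.1.** Let $A$ be symmetric positive definite. A random vector $Z\in\mathbb R^d$ is *$A$-balanced* if it is uniform modulo $\mathbb Z^d$ and also uniform modulo $A\mathbb Z^d$. Set
$$\kappa(A)=\inf\{\mathbb E\,q_A(Z):Z\text{ is }A\text{-balanced}\}.$$
The matrix $A$ is *nonresonant* if $Ak\notin\mathbb Z^d$ for every nonzero $k\in\mathbb Z^d$. A controlled pair is *nonresonant* if $A_x$ is nonresonant for almost every $x$.

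The resonant matrices lie in countably many affine subspaces of codimension $d$. Nonresonance is preserved by inversion, and hence by exchanging $P$ and $Q$. The function $\kappa$ is lower semicontinuous, and so measurable: when $A_n\to A$, any $A_n$-balanced laws with bounded second moments have an $A$-balanced subsequential limit.

**Theorem 3.2.** *For every nonresonant controlled pair,*
$$\lim_{L\to\infty}L^2S_L=\int\kappa(A_x)\,dP(x).$$
*Consequently $E_L=a_L+\gamma(P,Q)\,h^2+o(h^2)$, where*
$$\gamma(P,Q)=\frac d6-\int\big(\tau(A_x)-\kappa(A_x)\big)\,dP(x).$$
*If the densities are Lipschitz, then $L^2E_L\to\gamma(P,Q)$. If only $\alpha>1/2$ is assumed, the same limit holds along a set of integers $L$ of density one.*

The proof needs two lemmas. The first says that the offset between the two grids equidistributes.

Fix an integer $R$ and group the cells into cubic blocks of $R^d$ cells, leaving out a set of mass $O(Rh)$. For a block $B$, let $x_B$ be its coordinatewise smallest cell center, and put
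$$z_B=T(x_B)/h-(\tfrac12,\dots,\tfrac12).$$

**Lemma 3.3.** *For a nonresonant pair and every continuous $\Psi$ on $[0,1]^d\times(\mathbb R^d/\mathbb Z^d)$,*
$$\lim_{L\to\infty}\sum_BP(B)\,\Psi(x_B,z_B)=\iint\Psi(x,z)\,dz\,dP(x).$$

*Proof.* By uniform approximation it suffices to treat $\Psi=\chi(x)e(k\cdot z)$ with $k\in\mathbb Z^d$. The case $k=0$ is a Riemann sum.

For $k\ne0$, group the blocks into cubes of $M^d$ blocks. On such a cube near $x$, the functions $\chi$ and $\mu$ are constant up to $o(1)$. The offsets run through $z+RA_xi+o(1)$ for some $z$, with $i\in\{0,\dots,M-1\}^d$. So the limit superior of the modulus of the sum is at most
$$\|\chi\|_\infty\int\Big|M^{-d}\sum_ie\big(i\cdot A_x(Rk)\big)\Big|\,dP(x).$$
For almost every $x$ we have $A_x(Rk)\notin\mathbb Z^d$, and the normalized geometric sum tends to 0 as $M\to\infty$. Dominated convergence finishes the proof. ∎

The second lemma concerns a model of one block. Let $\xi$ be uniform on $[-\frac12,R-\frac12)^d$, and define
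$$\sigma_R(A,z)=\min\ \mathbb E\,q_A(J-AI-z),$$
where the minimum is over couplings with $I$ distributed as $[\xi]$ and $J$ as $[A\xi+z]$.

For bounded costs, an optimal transport value is Lipschitz in its marginals with respect to total variation. Hence $\sigma_R$ is continuous. It is also $\mathbb Z^d$-periodic in $z$. Let $\bar\sigma_R(A)$ be its average over $z\in[0,1)^d$.

**Lemma 3.4.** *We have $\bar\sigma_R(A)\le\tau(A)$, with equality if $A$ is diagonal. If $A$ is nonresonant, then*
$$\limsup_{n\to\infty}\bar\sigma_{n^2}(A)\le\kappa(A).$$

*Proof.* Write $\Gamma=\{0,\dots,R-1\}^d$ and $v_{ij}=j-Ai-z$. Let $U,U'$ be independent and uniform on $[-\frac12,\frac12]^d$, and let $\rho_0$ be the density of $AU+U'$. This density is even, continuous, compactly supported and $A$-balanced, with $\int q_A\rho_0=\tau(A)$.

The coupling $([\xi],[A\xi+z])$ gives $(i,j)$ the mass $R^{-d}\mathbf 1_\Gamma(i)\rho_0(v_{ij})$. Its cost, averaged over $z$, is therefore $\tau(A)$. Minimizing the cost is the same as maximizing $\mathbb E\,I\cdot J$. For diagonal $A$ this coupling is monotone in every coordinate, so it is optimal. This proves the first statement.

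For the second statement, we insert a nearly optimal balanced law in the interior of the block and then repair the marginal that this disturbs. All estimates are uniform in $z$, with $R=n^2\to\infty$.

**Phase 1: A regular balanced density.** Fix $\eta>0$. Take a nearly optimal balanced $Z$, multiply it by an independent random sign, and add small independent noise with an even continuous density supported in the unit ball. These operations preserve balance. The result has an even continuous density $\rho$ with $\int q_A\rho\le\kappa(A)+\eta$.

For $\Lambda\in\{\mathbb Z^d,A\mathbb Z^d\}$ and $M\ge0$,
$$\sup_\theta\sum_{v\in\theta+\Lambda,\ \|v\|\ge M}(1+\|v\|^2)\rho(v)\le K\,\mathbb E\big[(1+\|Z\|^2)\mathbf 1_{\|Z\|\ge M-1}\big].\tag{5}$$
This holds because the noise density has bounded sums over cosets of $\Lambda$.

By (5), both periodizations of $\rho$ are continuous, and by balance they are constant. The same is true of $\rho_0$. Thus $H=\rho-\rho_0$ satisfies
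$$\sum_jH(v_{ij})=0\ \text{ for all }i,\qquad \sum_iH(v_{ij})=0\ \text{ for all }j.\tag{6}$$

**Phase 2: An approximate coupling.** Fix a smooth $w:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$. Let $t_j=A^{-1}(j-z)$, so that $t_j=i+A^{-1}v_{ij}$. For $i,j\in\mathbb Z^d$, put
$$\pi(i,j)=R^{-d}\big(\mathbf 1_\Gamma(i)\rho_0(v_{ij})+w(t_j/R)\,H(v_{ij})\big).$$
For large $R$, the conditions $w(t_j/R)>0$ and $\rho_0(v_{ij})>0$ force $i\in\Gamma$. So $\pi\ge0$. By (6), its second marginal is exactly the law of $[A\xi+z]$.

Its cost, averaged over $z$, equals
$$\tau(A)+\int q_A(v)H(v)\;R^{-d}\sum_iw\Big(\frac{i+A^{-1}v}R\Big)\,dv .$$
By dominated convergence, this tends to
$$\tau(A)+\Big(\int w\Big)\Big(\int q_A\rho-\tau(A)\Big).\tag{7}$$

**Phase 3: Repairing the first marginal.** We show that the first marginal is within $o(1)$ in $W_2$ of the uniform law on $\Gamma$.

Suppose $i\notin\Gamma$ and $\pi(i,j)>0$. Then $\|v_{ij}\|\ge R/K$, and all of $\Gamma$ lies within $K\|v_{ij}\|$ of $i$. Only $O(R^d)$ indices $j$ occur, so (5) gives
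$$\sum_{i\notin\Gamma}\sum_j\pi(i,j)\|v_{ij}\|^2=o(1).$$
The mass outside $\Gamma$ is therefore $o(R^{-2})$, and spreading it uniformly over $\Gamma$ costs $o(1)$.

The first marginal is now $R^{-d}(1+\Delta(i))$ on $\Gamma$, with $\sum_i\Delta(i)=0$. Expand $w$ at $i/R$, using (6) for the constant term and (5) for the remainder. This gives
$$\Delta(i)=\frac1R\nabla w(i/R)\cdot m(Ai+z)+O(R^{-2}),\qquad m(\theta)=\sum_jA^{-1}(j-\theta)H(j-\theta).$$

The function $m$ is continuous and periodic. It has mean zero because $H$ is even. Since $A$ is nonresonant, the averages of $m(Ai+z)$ over lattice cubes of side $n$ tend to zero uniformly. Indeed, for each nonconstant character the average is a normalized geometric sum, and uniform approximation gives the claim for $m$.

Partition $\Gamma$ into cubes of side $n$, and let $\bar\Delta$ be the average of $\Delta$ on each cube. Since $\nabla w(i/R)$ varies by $O(n/R)$ on a cube,
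$$\|\Delta\|_\infty=O(1/R),\qquad\|\bar\Delta\|_\infty=o(1/R).$$

Any function $\phi$ with sum zero on a lattice cube of side $\ell$ is the divergence of a nearest-neighbor flow bounded by $2\ell\|\phi\|_\infty$. To see this, average $\phi$ over one coordinate at a time. Each successive difference has sum zero along lines in that coordinate, and its partial sums define the flow on those lines.

Apply this to $\bar\Delta$ on $\Gamma$, and to $\Delta-\bar\Delta$ on each small cube. We obtain a flow with divergence $\Delta$ that is bounded by $R\cdot o(1/R)+O(n/R)=o(1)$. Move $R^{-d}$ times this flow across each edge. Every site sends an $o(1)$ fraction of its mass a distance of one, and the result is uniform on $\Gamma$.

Since $q_A^{1/2}$ is a norm, the triangle inequality now shows that $\limsup_n\bar\sigma_{n^2}(A)$ is at most (7). Let $\int w\to1$ and $\eta\to0$. ∎

*Proof of Theorem 3.2.* We bound $L^2S_L$ from each side.

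**Phase 1: Upper bound.** Fix $R$. The two grid measures are the sums of the pieces $G_h\#(P|_B)$ and $(G_h\circ T)\#(P|_B)$, together with the leftover mass. We couple the pieces block by block. The leftover mass costs $O(Rh^3)$ under the coupling $(G_hX,G_hT(X))$.

Inside $B$, write $x=x_B+h\xi$. The conditional law of $\xi$ is uniform up to $o(1)$ in total variation, and
$$T(x)/h-(\tfrac12,\dots,\tfrac12)=A_{x_B}\xi+z_B+o(1).$$
The last error affects the rounding only with probability $o(1)$. So the cell indices of $x$ and $T(x)$ have, up to $o(1)$ in total variation, the laws defining $\sigma_R(A_{x_B},z_B)$.

On all relevant pairs of indices, (1) gives $h^{-2}D=q_{A_{x_B}}(j-A_{x_B}i-z_B)+o(1)$, and this cost is bounded. These errors are uniform in $B$. Therefore
$$L^2S_L\le\sum_BP(B)\,\sigma_R(A_{x_B},z_B)+o(1).$$
By Lemma 3.3, the right side tends to $\int\bar\sigma_R(A_x)\,dP$. Now let $R=n^2\to\infty$. Lemma 3.4 and the reverse Fatou lemma give $\limsup L^2S_L\le\int\kappa(A_x)\,dP$.

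**Phase 2: Lower bound.** Let $(X_h,Y_h)$ be an optimal grid coupling, and put
$$Z_h=\frac{Y_h-T(X_h)}h,\qquad Z'_h=\frac{X_h-T^{-1}(Y_h)}h .$$
By (1) and Lemma 2.3, $\mathbb E\|Z_h\|^2\le K$. Pass to a subsequence that attains $\liminf L^2S_L$ and along which $(X_h,Z_h)$ converges in law to some $(X,Z)$. Then $X\sim P$.

Take $R=1$. If $X_h$ is the center of the cell $B$, then $Z_h\equiv-z_B$ modulo $\mathbb Z^d$. By Lemma 3.3, conditionally on $X$ the vector $Z$ is uniform modulo $\mathbb Z^d$.

Apply the same argument to the pair $(Q,P)$ and the variables $(Y_h,Z_h')$. Both $Y_h-T(X_h)$ and $Z_h'+A_{X_h}^{-1}Z_h$ tend to zero in probability. So, conditionally on $X$, the vector $A_X^{-1}Z$ is also uniform modulo $\mathbb Z^d$. Thus $Z$ is conditionally $A_X$-balanced.

By (1), $h^{-2}D(X_h,Y_h)$ converges in law to $q_{A_X}(Z)$. Fatou's lemma gives
$$\liminf L^2S_L\ge\mathbb E\,q_{A_X}(Z)\ge\int\kappa(A_x)\,dP .$$

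The remaining assertions follow from Lemma 2.3. For the last one, the mean of $(L^2a_L)^2$ over $N\le L<2N$ is $O(N^{1-2\alpha})$, which tends to zero when $\alpha>1/2$. ∎

### 3.1 Analytic Case

For analytic densities, resonance has only one source. Say that $T$ *moves* coordinate $i$ if $T_i(x)\not\equiv x_i$.

**Corollary 3.5.** *Suppose a controlled pair has Lipschitz densities that are real analytic on $(0,1)^d$. If $T$ moves every coordinate, the pair is nonresonant. In all cases $L^2E_L\to\gamma(P',Q')$, where $P',Q'$ are the marginals on the moved coordinates. The limit is 0 if no coordinate is moved.*

*Proof.* The function $u\in C^{2,\alpha}$ solves the analytic elliptic equation $\nu(\nabla u)\det\nabla^2u=\mu$. Such solutions are analytic in the interior [H32].

If the pair is resonant, there are $k\neq0$ and $l$ in $\mathbb Z^d$ with $A_xk=l$ on a set of positive measure, and hence everywhere. So $k\cdot T(x)-l\cdot x$ is constant. Since $T$ fixes the vertices of the cube, $k=l$. Thus $T(x)-x$ is constant along lines in direction $k$.

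Choose $i$ with $k_i\ne0$. The lines starting on the face $x_i=0$ sweep out an open set, on which $T_i(x)=x_i$. By analyticity, coordinate $i$ is not moved. This proves the first claim.

In general, write $x=(x'',x')$, where $x'$ holds the moved coordinates. Symmetry of the Hessian gives $T(x)=(x'',T'(x'))$. Accordingly $D=\|x''-y''\|^2+D'(x',y')$. The marginal pair $(P',Q')$ and all conditional pairs given $x''$ are controlled with a common constant. They all have optimal map $T'$, so they are nonresonant by the argument above.

Projecting a coupling gives $S_L(P,Q)\ge S_L(P',Q')$. Coupling conditionally on $x''$, and keeping $G_hx''$ fixed, bounds $S_L(P,Q)$ by the average of $S_L$ over the conditional pairs. After multiplication by $L^2$, both bounds tend to $\int\kappa(\nabla T')\,dP'$, by Theorem 3.2 and dominated convergence. Each unmoved coordinate contributes $1/6$ to both $d/6$ and $\tau(A_x)$, so it cancels in (2). ∎

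### 3.2 Size of the Constant

For a lattice $\Lambda$, let $\omega(\Lambda)$ be the mean of $\|v\|^2$ over its Voronoi cell at the origin.

**Lemma 3.6.** *Let $\Lambda=A^{1/2}\mathbb Z^d$, with dual $\Lambda^*=A^{-1/2}\mathbb Z^d$.*

1. *$\max\{\omega(\Lambda),\omega(\Lambda^*)\}\le\kappa(A)\le\omega(\Lambda)+\omega(\Lambda^*)$.*
2. *$\kappa(M^\top AM)=\kappa(A)$ for every $M\in GL_d(\mathbb Z)$.*
3. *$\kappa(A)\le\tau(A)$. Equality holds if $A$ is diagonal and nonresonant. The inequality is strict if $A$ is not diagonal.*

*Proof.* A vector $Z$ is balanced exactly when $A^{-1/2}Z$ is uniform modulo both $\Lambda$ and $\Lambda^*$. Its norm is at least its distance to either lattice, which gives the lower bound in claim 1. The sum of independent uniform points of the two Voronoi cells gives the upper bound. Claim 2 follows from the substitution $Z\mapsto M^\top Z$.

The density $\rho_0$ from Lemma 3.4 shows $\kappa\le\tau$. For diagonal nonresonant $A$, that lemma also gives $\tau\le\kappa$.

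If $A$ is not diagonal, some coordinate vector $\mathbf e$ is not an eigenvector. Let $\square=[-\frac12,\frac12]^d$ and $v=(\mathbf e+A\mathbf e)/2$. A supporting normal $\mathbf n$ to $\square+A\square$ at $v$ would support $\square$ at $\mathbf e/2$ and $A\square$ at $A\mathbf e/2$. Then $\mathbf n$ and $A\mathbf n$ would both be parallel to $\mathbf e$, which is impossible. So $\pm v$ are interior points, and $\rho_0(\pm v)>0$.

The signed measure
$$\delta_{v-\mathbf e}+\delta_{v-A\mathbf e}-\delta_v-\delta_{-v}$$
vanishes modulo $\mathbb Z^d$ and modulo $A\mathbb Z^d$. Every translate of it integrates $q_A$ to $-2$. Convolve it with a narrow bump and add a small multiple to $\rho_0$. The result is a balanced density of strictly smaller cost. ∎

**Corollary 3.7.** *For nonresonant pairs, $\gamma(P,Q)\le d/6$. Equality holds exactly when $T(x)=(T_1(x_1),\dots,T_d(x_d))$. For $d\ge2$, the constant $\gamma$ is unbounded below over analytic pairs, with $C$ allowed to vary.*

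*Proof.* By Lemma 3.6, $\gamma\le d/6$, with equality exactly when $A_x$ is diagonal almost everywhere. This gives the first two statements.

For the third, let $M$ be a high power of the unimodular matrix $(\min(i,j))_{i,j}$, and put $A=M^\top M$. Then $\tau(A)$ is as large as we like. For all $A'$ near $A$, however,
$$\kappa(A')\le\tau(M^{-\top}A'M^{-1})\le d/6+1.$$

Let $x_0$ be the center of the cube. Multiply $\frac12(x-x_0)^\top(A-I)(x-x_0)$ by a cutoff $0\le\chi\le1$ that equals 1 near $x_0$, is supported inside the cube, and varies slowly with $\log\|x-x_0\|$. Call the product $\varphi$. The matrix $I+\nabla^2\varphi$ is uniformly close to $(1-\chi)I+\chi A$, so it is positive definite.

Replace $\varphi$ by a long partial sum of its cosine series, which converges in $C^2$. Then $T=x+\nabla\varphi$ is analytic, preserves the cube and its faces, and is the gradient of a uniformly convex function. Its derivative at $x_0$ is close to $A$. The diagonal entries of $A$ exceed 1, so $T$ moves every coordinate.

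Let $P$ be a truncated Gaussian with at least half its mass very near $x_0$, and let $Q=T\#P$. The pair is nonresonant by Corollary 3.5. Finally, $\int(\tau-\kappa)\,dP\ge\frac12(\tau(A)-d/6-2)$. ∎

## 4 Runtime and the Limits of Extrapolation

Theorem 2.4 speeds up Sample-Sketch-Solve by changing only its choice of $L$.

**Corollary 4.1.** *For controlled pairs, the algorithm of [JP26] with a random resolution has CSR*
$$O\big(\varepsilon^{-\max(2,\;(d+1+o(1))/p)}\big),\qquad p=\min(3/2+\alpha,2).$$
*This is $O(\varepsilon^{-2})$ for $d=2$ and every $\alpha>0$. It is $\varepsilon^{-2-o(1)}$ for $d=3$ and $\alpha\ge1/2$.*

*Proof.* Draw $L$ uniformly from $[N,2N)$, where $N$ is even and a large constant times $\varepsilon^{-1/p}$. Then $\mathbb E|E_L|\le\varepsilon/2$. By [JP26], for every $L$ the sampling error is at most $\varepsilon/2$ using $O(\varepsilon^{-2})$ samples if $d\le3$, and $\tilde O(\varepsilon^{-d/2})$ otherwise. Their exact solver then takes time $L^{d+1+o(1)}$. ∎

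One might hope to go beyond $p=2$ for very smooth densities by combining several resolutions. The grid costs do not contain enough information for this.

**Theorem 4.2.** *For every $d$ and $N\ge4$, let $Q$ be uniform. There are distributions $P_0,P_1$ such that $(P_0,Q)$ and $(P_1,Q)$ have identical grid costs $V_1,\dots,V_N$, while*
$$W_2^2(P_1,Q)-W_2^2(P_0,Q)=\frac1{32N^2}.$$
*Their densities have the form $1+c\cos\pi x_1+c'\cos2\pi x_1$ with $|c|,|c'|\le\pi/(2N)$.*

*Proof.* It suffices to take $d=1$. Let $P$ have distribution function $t+\varphi(t)$, with $\varphi(0)=\varphi(1)=0$ and $0\le\varphi\le1/N$. Then
$$W_2^2(P,Q)=\int\varphi^2(1+\varphi')=\int\varphi^2 .$$
For $L\le N$, the rounded monotone coupling is optimal and moves mass by at most one cell. The mass crossing the boundary $ih$ is $\varphi(ih)$. Hence $V_L=h^2\sum_{i<L}\varphi(ih)$.

Now take
$$\varphi_0=\frac{\sin\pi t}{2N},\qquad \varphi_1=\frac{\sin\pi t\,(1+\cos\pi t)}{2N}=\varphi_0+\frac{\sin2\pi t}{4N}.$$
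Both take values in $[0,1/N]$. Their difference sums to zero on every grid, and $\int\varphi_1^2-\int\varphi_0^2=1/(32N^2)$. ∎

Any rule that sees only $V_1,\dots,V_N$, even a randomized one, therefore has expected error at least $1/(64N^2)$ on one of these pairs. To reach error $\varepsilon$ it needs a grid with $\Omega(\varepsilon^{-d/2})$ cells, however smooth the densities are.

These pairs depend on $N$. For a fixed pair as in Corollary 3.5, the rule $(4V_{2L}-V_L)/3$ does have error $o(h^2)$. Our last example limits this gain.

**Theorem 4.3.** *Let $\beta\in(0,\frac12)$ be transcendental. Let $P$ be uniform, and let $Q$ be its image under $t\mapsto t+\beta t(1-t)$ in every coordinate. This pair is analytic, and it is controlled for small $\beta$. It satisfies*
$$E_L=d\Big(\frac{h^2}6-h^{5/2}\,\Phi(L)\Big)+o(h^{5/2}),$$
*where*
$$\Phi(L)=\sum_{l\ge1}\ \sum_{|k-l|<\beta l}\frac{\cos(2\pi L\theta_{kl}-\pi/4)}{\pi^2kl\sqrt{2\beta l}},\qquad \theta_{kl}=\frac{l\beta}4+\frac{l-k}2+\frac{(l-k)^2}{4l\beta}.$$
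*For all integers $1\le n_1<\dots<n_r$ and nonzero weights $w_j$ summing to 1,*
$$\limsup_{L\to\infty}\ L^{5/2}\,\Big|\sum_jw_jV_{n_jL}-W_2^2(P,Q)\Big|>0.$$

*Proof.* By additivity, take $d=1$. Let $X$ be uniform and $Y=T(X)$.

**Phase 1: Reduction to an oscillatory integral.** The coupling $(G_hX,G_hY)$ is monotone, so
$$V_L=\mathbb E\big(X-Y-h\,s(LX)+h\,s(LY)\big)^2 .$$
The displacement is smooth and vanishes at both endpoints. Two integrations by parts therefore show that $\mathbb E(X-Y)s(LX)$ and $\mathbb E(X-Y)s(LY)$ are $O(h^2)$. Both $\mathbb E\,s(LX)^2$ and $\mathbb E\,s(LY)^2$ equal $\frac1{12}+O(h)$. Hence
$$E_L=\frac{h^2}6-2h^2\int_0^1s(Lt)\,s(LT(t))\,dt+O(h^3).$$
Expanding both factors in $L^2$, the integral equals
$$\sum_{k,l\ne0}\frac{I_{kl}}{4\pi^2kl},\qquad I_{kl}=\int_0^1e\big(L(lT(t)-kt)\big)\,dt.$$

**Phase 2: Stationary phase.** Van der Corput's estimates give $|I_{kl}|\le K(L|l|)^{-1/2}$ for all terms, and $|I_{kl}|\le K/(L|k|)$ when $|k|>2|l|$. So $\sqrt L\,|I_{kl}|/|kl|$ has a summable bound independent of $L$, and we may take asymptotics term by term.

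By conjugation it suffices to treat $l>0$. The quadratic phase has a critical point in $(0,1)$ exactly when $|k-l|<\beta l$. It never has one at an endpoint, since $\beta$ is irrational. The critical value is $\theta_{kl}$, so the Fresnel integral gives
$$I_{kl}=(2L\beta l)^{-1/2}\,e(L\theta_{kl}-\tfrac18)+O_{k,l}(1/L).$$
Every other term is $O_{k,l}(1/L)$. This proves the expansion.

**Phase 3: The oscillation cannot be cancelled.** If $\sum_jw_jn_j^{-2}\ne0$, the rule has error of order $h^2$. Otherwise we must show that
$$\sum_jw_jn_j^{-5/2}\,\Phi(n_jL)$$
does not tend to zero. This is an absolutely convergent exponential series in $L$, with frequencies $\pm n_j\theta_{kl}$ modulo 1.

The numbers $1,\beta,1/\beta$ are linearly independent over $\mathbb Q$. So the frequency $n_1\beta/4$ arises only from $j=k=l=1$ with the plus sign. Its coefficient is nonzero. After multiplication by $e(-Ln_1\beta/4)$, the sequence therefore has a nonzero Cesàro mean, and it cannot tend to zero. ∎

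## 5 Limitations

Theorem 3.2 gives no rate for its $o(h^2)$ remainder. We do not identify the second order term for resonant pairs that are not analytic. In general, $\kappa(A)$ is the value of an infinite-dimensional linear program. Lemma 3.6 evaluates it for nonresonant $A$ when the lattice has an orthogonal basis, and otherwise only up to a factor of two.

The lower bounds in Section 4 concern estimators built from the population grid costs. They do not cover estimators that also inspect the histograms or dual potentials. Corollary 4.1 concerns the algorithm of [JP26], and we do not claim that it gives the best CSR among all algorithms.
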